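# A Short Proof of the ATE Error Decomposition for Differentially Private Synthetic Data via Moment-Space Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Asiaee and Aryan (2026) bound the error of an average treatment effect (ATE) estimate computed from differentially private (DP) synthetic data by five terms: sampling, privacy, workload approximation, Monte Carlo, and calibration. We give a simpler, self-contained proof. It applies stability of the estimator once, treats the real and synthetic samples as one sum of orthogonal vectors, and ends with one union bound. No limit theorem is needed. The resulting inequality has explicit constants, holds at every sample size, and assumes stability only at the population moments. A single algebraic identity verifies this assumption for the ridge, inverse-propensity weighted (IPW), and augmented IPW (AIPW) estimators, with no lower bound on cell masses.

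## 1 Introduction

A workload-based synthesizer adds noise to a vector of sample moments, fits a distribution to the result, and draws records from the fit. The main theorem of Asiaee and Aryan (2026, Theorem 3) says how much each stage can contribute to the error of an ATE estimate.

Their proof follows the estimator through the stages, evaluating it at the population, empirical, noisy, and fitted moments. It uses a Lipschitz condition three times, the central limit theorem twice, and a separate theorem on the accuracy of the release. Two perturbation lemmas then supply the Lipschitz condition for the estimators named in the statement. This suggests a question:

> *Does the estimator have to be evaluated at the intermediate stages at all?*

It does not, and skipping them also removes two complications. The noisy vector can have negative cell masses, so regularity of the estimator there is a real restriction. The fitted law is random and changes with the sample size, so a limit theorem for its samples would have to hold uniformly.

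**Key idea: telescope the moments first.** Up to the observed calibration residual, the synthetic moments differ from the population moments by Gaussian noise plus a sum of orthogonal vectors, one for each real or synthetic record. We bound this difference and only then apply the estimator.

**Our contributions.**

1. We prove a finite-sample inequality (Theorem 1) in three displays. It implies the five-term decomposition under a weaker stability hypothesis (Corollary 1).
2. We replace both perturbation lemmas by one identity (Proposition 1).

Appendix A contains the proofs. They use no result of the source paper, and the only probabilistic tools are Chebyshev's inequality and the Gaussian tail bound.

## 2 Related Work

**The decomposition.** The statement, the causal workload, and the definitions of the five terms are due to Asiaee and Aryan (2026). We know of no other proof of their theorem.

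**Accuracy of DP synthetic data.** Splitting a query error into noise, fitting error, and resampling error is standard, and we claim no novelty for it. Boedihardjo, Strohmer, and Vershynin (2021) do so for linear statistics with Laplace noise. They apply Bernstein's inequality and a union bound to each sample separately, which costs a logarithm of the number of queries in the sampling terms. McKenna et al. (2022) combine an observed residual with a Gaussian noise bound to obtain per-query confidence bounds. Ding, He, and Zhu (2026) bound the expected integral probability metric between the observed database and a synthetic one obtained by near-optimal moment fitting. Here the target is a nonlinear population functional, and the fit is arbitrary.

**Doubly robust algebra.** Our identity is a finite-dimensional form of the familiar expansion of the AIPW functional (Robins, Rotnitzky, and Zhao, 1994; Rotnitzky, Smucler, and Robins, 2021). The view of linear regression estimators as augmented weighting estimators is taken from Bruns-Smith et al. (2023). For discrete covariates without privacy, Zeng et al. (2024) analyze the unclipped estimators while allowing empty cells.

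## 3 Problem Setup

A record is $W=(X,T,Y)$, with $T\in\{0,1\}$, $|Y|\le B$, and features $\phi(X)\in\mathbb R^p$ satisfying $\|\phi(X)\|_2\le\phi_{\max}$. The data $D$ consist of $n$ i.i.d. records from $P^\star$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1 (Identification).** Treatment is independent of $(Y(0),Y(1))$ given $X$, and $\eta\le\Pr(T=1\mid X)\le1-\eta$ for some $\eta\in(0,1/2]$.

**Workload.** For $t=0,1$, the map $h(W)\in\mathbb R^m$ stacks $\mathbf 1\{T=t\}\phi(X)$, $\mathbf 1\{T=t\}Y\phi(X)$, and optionally $\mathbf 1\{T=t\}\phi(X)\phi(X)^\top$. Thus $m\ge4$ and $\|h\|_2\le H$. Here $H^2=\phi_{\max}^2(1+B^2)$, with $\phi_{\max}^4$ added if the optional blocks are present.

A *moment vector* is $q(P)=\mathbb E_Ph$ for some law $P$ on records. Its blocks are denoted $\pi_t$, $r_t$, and $G_t$, and we put $s=\pi_0+\pi_1$. Write $q^\star=q(P^\star)$, and let $q(D)$ be the sample mean of $h$.

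**Release.** For $\varepsilon>0$ and $0<\delta\le1/2$, the Gaussian mechanism (Dwork and Roth, 2014) outputs $\widetilde q=q(D)+Z$, where

$$
Z\sim\mathcal N(0,\sigma^2I_m),\qquad \sigma\le\frac{2H\sqrt{2\log(1.25/\delta)}}{n\varepsilon}. \tag{1}
$$

**Synthesis.** A retained set $S\subseteq[m]$ and a law $P^{\rm syn}$ on records are chosen as arbitrary measurable functions of $D$, $Z$, and independent randomness. This includes thresholding and exact or approximate maximum-entropy calibration. Conditionally on all of this, $N=n_{\rm syn}$ records are drawn i.i.d. from $P^{\rm syn}$. Let $\widehat q$ be their mean of $h$.

**Estimation.** An estimator is a function $\widehat\tau$ of the retained coordinates, and may depend on $S$. Its synthetic-data value is $\widehat\tau^{\rm syn}=\widehat\tau(\widehat q)$. With $\Pi_S$ the projection onto the retained coordinates and $L$ the constant in (2) below, set

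$$
\mathrm{Approx}=|\widehat\tau(q^\star)-\tau|,\qquad \mathrm{CalGap}=L\,\|\Pi_S\{\widetilde q-q(P^{\rm syn})\}\|_2 .
$$

These are the source's definitions. The first is made explicit in its proof of Theorem 3.

## 4 Theory: Stability and the Five-Term Bound

### 4.1 Stability at the Population Moments

We require only that, almost surely,

$$
|\widehat\tau(\widehat q)-\widehat\tau(q^\star)|\le L\,\|\Pi_S(\widehat q-q^\star)\|_\infty . \tag{2}
$$

This is the source's Lipschitz condition for a single pair of vectors. Both are moment vectors, whatever the noise does.

**Example 1: ridge plug-in.** For $\lambda>0$, put $\beta_t=(G_t+\lambda I)^{-1}r_t$ and $\widehat\tau=s^\top(\beta_1-\beta_0)$.

**Example 2: clipped IPW and AIPW.** Let $\phi$ list the indicators of a partition into $p$ cells. Put $e_{tj}=\pi_{tj}/s_j$, with $e_{tj}=1/2$ if $s_j=0$, and let $\widehat e_{tj}$ be $e_{tj}$ clipped to $[\eta,1-\eta]$. Given fitted outcome values $\mu_{tj}=\mu_{tj}(q)$, AIPW is

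$$
\widehat\tau=F_1-F_0,\qquad F_t=\sum_{j=1}^p\Big\{s_j\mu_{tj}+\frac{r_{tj}-\pi_{tj}\mu_{tj}}{\widehat e_{tj}}\Big\}.
$$

IPW is the case $\mu=0$.

**Proposition 1 (Moment stability).** *Let $q,q'$ be moment vectors, and let $d$ be their largest absolute difference among the coordinates the estimator reads. Then $|\widehat\tau(q)-\widehat\tau(q')|\le Ld$ in the following cases.*

*(a) For ridge, if $G_t(q)\succeq\kappa I$ with $\kappa\ge0$ and $\|\beta_t(q')\|_2\le R$ for both arms, take*

$$
L=4R\sqrt p+\frac{2\phi_{\max}(\sqrt p+pR)}{\kappa+\lambda}.
$$

*(b) For IPW and AIPW, if $|\mu_{tj}(q')|\le B_\mu$ and $|\mu_{tj}(q)-\mu_{tj}(q')|\le L_\mu d$ for all $t,j$, take*

$$
L=\frac{2p\,(1+2B+4B_\mu)}{\eta}+2L_\mu .
$$

*If $q=q^\star$ and Assumption 1 holds, both the condition involving $L_\mu$ and the term $2L_\mu$ can be dropped.*

These hypotheses are implied by those under which the source proves its Theorem 1 and Proposition 1. Taking $q=q^\star$ and $q'=\widehat q$ gives (2) whenever the coordinates read are retained. In (a), the choice $R=B\phi_{\max}/\lambda$ is always valid. In (b), the synthetic sample may have empty cells.

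### 4.2 The Error Decomposition

**Theorem 1 (Finite-sample decomposition).** *Assume (2). For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$
|\widehat\tau^{\rm syn}-\tau|\le\mathrm{Approx}+\mathrm{CalGap}+LH\sqrt{\frac2\gamma\Big(\frac1n+\frac1N\Big)}+L\sigma\sqrt{2\log\frac{4m}{\gamma}} .
$$

**Corollary 1 (Asiaee and Aryan, 2026, Theorem 3).** *Assume (1) and (2), for instance with an estimator covered by Proposition 1. Then*

$$
|\widehat\tau^{\rm syn}-\tau|\le
\underbrace{O_p\Big(\frac{LH}{\sqrt n}\Big)}_{\text{sampling}}
+\underbrace{O_p\Big(\frac{LH\sqrt{\log m\,\log(1/\delta)}}{n\varepsilon}\Big)}_{\text{privacy}}
+\mathrm{Approx}
+\underbrace{O_p\Big(\frac{LH}{\sqrt N}\Big)}_{\text{Monte Carlo}}
+\mathrm{CalGap}.
$$

*The implied constants depend only on the probability level. If $P^{\rm syn}$ matches $\widetilde q$ exactly on $S$, the last term is zero.*

**Remark 1 (Constants).** The source absorbs $H$ into the constant of the sampling term, and $LH$ into that of the Monte Carlo term. The Monte Carlo constant must depend on the estimator. If $\widehat\tau(q)=Lq_a$ and $h_a$ is a fair coin under $P^{\rm syn}$, that error has standard deviation $L/(2\sqrt N)$.

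**Remark 2 (Adaptive measurement).** The proof uses $Z$ only through the bound $\Pr(|Z_a|>y)\le2e^{-y^2/(2\sigma^2)}$. Theorem 1 therefore covers adaptive mechanisms such as Causal-AIM, which measure each coordinate at most once, with $\sigma$ an upper bound on the noise scales. To see this, draw a standard normal $g_a$ for every coordinate in advance, and set $Z_a=0$ on unmeasured coordinates. Then $|Z_a|\le\sigma|g_a|$.

**Remark 3 (Other synthetic estimates).** The proof also applies with $q(P^{\rm syn})$ in place of $\widehat q$, including in (2), and $0$ in place of $1/N$. The decomposition therefore holds for any estimate within $O_p(N^{-1/2})$ of $\widehat\tau\{q(P^{\rm syn})\}$.

## 5 Conclusion

The five-term decomposition follows from one use of stability, one second-moment computation, and one union bound. The original argument is already elementary, and the gain lies in what is no longer needed: the limit theorems, the regularity at noisy moments, the cell-mass condition, and the separate perturbation lemmas. The scope is unchanged in two respects. The approximation term is isolated but not estimated, and learners that are not stable functions of the workload are not covered.

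## Appendix A: Proofs

### A.1 Proof of Proposition 1: Moment Stability

Fix an arm and drop its index. In both examples the arm's contribution to $\widehat\tau$ has the form

$$
F=s^\top\beta+\alpha^\top(r-A\beta),\qquad A=A^\top .
$$

- For ridge, take $A=G+\lambda I$, $\beta=A^{-1}r$, and $\alpha=A^{-1}s$.
- For AIPW, take $A=\operatorname{diag}(\pi)$, $\beta=\mu$, and $\alpha_j=1/\widehat e_j$.

Primes denote values at $q'$, and $\Delta$ denotes the value at $q$ minus the value at $q'$. Expanding the right side verifies

$$
\Delta F=\Delta s^\top\beta'+\alpha^\top(\Delta r-\Delta A\,\beta')+(s-A\alpha)^\top\Delta\beta+\Delta\alpha^\top(r'-A'\beta'). \tag{3}
$$

It suffices to show $|\Delta F|\le Ld/2$.

*(a)* The last two terms of (3) vanish. For the first two, use

$$
\|\Delta s\|_2\le2\sqrt p\,d,\qquad \|\Delta r\|_2\le\sqrt p\,d,\qquad \|\Delta A\|_{\rm op}\le pd,\qquad \|\alpha\|_2\le\frac{\phi_{\max}}{\kappa+\lambda}.
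$$

*(b)* Since $\alpha_j\le1/\eta$ and $2\le1/\eta$, the first two terms total at most $p(1+2B_\mu)d/\eta$.

Next, $\pi_j=e_js_j$ and $e_j\le2\widehat e_j$, so $0\le\pi_j\alpha_j\le2s_j$ at both vectors. Hence $\|s-A\alpha\|_1\le\sum_js_j=1$, and the third term is at most $L_\mu d$. At $q=q^\star$, Assumption 1 makes clipping inactive, so $s=A\alpha$ and this term is zero.

For the fourth term, write $\bar\pi=s-\pi$ for the masses of the other arm. Then

$$
s'_j\,\Delta e_j=(1-e_j)\,\Delta\pi_j-e_j\,\Delta\bar\pi_j ,
$$

so $s'_j|\Delta e_j|\le d$. Clipping is 1-Lipschitz and $|r'_j|\le B\pi'_j$, which gives

$$
|\Delta\alpha_j\,(r'_j-\pi'_j\mu'_j)|\le(B+B_\mu)\,\pi'_j\alpha'_j\,\alpha_j\,|\Delta e_j|\le\frac{2(B+B_\mu)\,d}{\eta}.
$$

Sum over the $p$ cells and add the three bounds. ∎

### A.2 Proof of Theorem 1: Finite-Sample Decomposition

Put $U=\{q(D)-q^\star\}+\{\widehat q-q(P^{\rm syn})\}$. Then $\widehat q-q^\star=U+Z+\{q(P^{\rm syn})-\widetilde q\}$, so (2) gives

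$$
|\widehat\tau^{\rm syn}-\tau|\le\mathrm{Approx}+\mathrm{CalGap}+L\,\|U+Z\|_\infty .
$$

The vector $U$ is the sum of the $n$ terms $\{h(W_i)-q^\star\}/n$, followed by the $N$ terms $\{h(W_k^{\rm syn})-q(P^{\rm syn})\}/N$. Each term has mean zero given the preceding ones. For the synthetic terms, this follows by conditioning also on $D$ and $P^{\rm syn}$. The terms are therefore orthogonal in $L^2$. Centering does not increase a second moment, so

$$
\sum_{a=1}^m\mathbb E\,U_a^2\le H^2\Big(\frac1n+\frac1N\Big)=:v .
$$

For $x,y>0$, a union bound over coordinates, Chebyshev's inequality, and the Gaussian tail bound give

$$
\Pr\big(\|U+Z\|_\infty>x+y\big)\le\sum_{a=1}^m\Big\{\frac{\mathbb E\,U_a^2}{x^2}+2e^{-y^2/(2\sigma^2)}\Big\}\le\frac v{x^2}+2m\,e^{-y^2/(2\sigma^2)} .
$$

The right side equals $\gamma$ for $x=\sqrt{2v/\gamma}$ and $y=\sigma\sqrt{2\log(4m/\gamma)}$. ∎

*Proof of Corollary 1.* Insert (1) into Theorem 1. Then use $\sqrt{1/n+1/N}\le n^{-1/2}+N^{-1/2}$, $\log(1.25/\delta)\le2\log(1/\delta)$, and $\log(4m/\gamma)\le\{1+\log(4/\gamma)\}\log m$. The last inequality holds because $m\ge4$. Exact matching on $S$ gives $\mathrm{CalGap}=0$ by definition. ∎
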